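\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\tr{\mathop{\rm Tr}\nolimits}

\title{\LARGE \bf The Scalar Small Gain Test for Uncertain Quantum Systems Holds for One Mode and Fails for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petersen, Ugrinovskii and James proposed a scalar strict bounded real condition for robust mean square stability of a linear quantum system. Their perturbation Hamiltonian depends on one operator $\zeta$ and its adjoint, and has a sector bounded first derivative and a bounded second derivative. We show that the condition is not sufficient for systems with two modes, whatever constant is used in it. A $2\times2$ condition is sufficient for any number of modes, and is also necessary when the scalar transfer function vanishes. For one mode, the original condition is valid and its constant is sharp. If in addition $[\zeta,\zeta^*]\neq0$, the exact stability margin is determined by the gain at zero frequency and is attained by a quadratic perturbation. With two modes, a non-quadratic perturbation can destabilize at an arbitrarily small fraction of the gain that a quadratic one requires.
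\end{abstract}

\section{Introduction}\label{sec:intro}
Two questions arise for any absolute stability test. One is how close it comes to being necessary. The other, due to Aizerman, is whether it would be enough to test the linear members of the sector; e.g., see \cite{KHA}. This paper answers both questions for single mode quantum systems with a non-commuting perturbation variable, and shows what goes wrong when a second mode is present.

Building on \cite{JG}, the paper \cite{PUJ} studied linear quantum systems perturbed by a Hamiltonian $f(\zeta,\zeta^*)$ whose derivative has gain at most $1/\gamma$. Its Theorem 4 (we follow the numbering of the arXiv version) asserts robust mean square stability when the nominal system is stable and a scalar transfer function $g$ satisfies $\|g\|_\infty<\gamma/2$. The same condition appears in \cite{PJJ,PDYN}. Later work gave Popov conditions for quadratic perturbations \cite{JPU} and for smooth non-quadratic ones \cite{PKERR}, matrix inequalities for Weyl quantized perturbations \cite{SVP}, and performance bounds \cite{XPD}. These are all sufficient conditions. We know of no earlier counterexample to the scalar condition, and of no exact margin for the non-quadratic class of \cite{PUJ}.

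The function $g$ is a diagonal entry of a $2\times2$ transfer function matrix $G$. An off-diagonal entry $h$ describes the phase conjugating response of the system. For a stable nominal system, we prove the following.
\begin{enumerate}
\item The condition $\|G\|_\infty<\gamma$ is sufficient for any number of modes (Theorem \ref{T1}).
\item There are two mode systems with $g\equiv0$ and $h\not\equiv0$, and for these $\|G\|_\infty<\gamma$ is also necessary. Hence Theorem 4 of \cite{PUJ} is false as stated, and no condition on $g$ alone can replace it for all numbers of modes (Theorem \ref{T2}).
\item For one mode with $[\zeta,\zeta^*]\ne0$, robust mean square stability is equivalent to $|g(0)|+|h(0)|<\gamma$ (Theorem \ref{T3}). The scalar condition is valid for all single mode systems, and the constant $1/2$ is sharp (Corollary \ref{C1}).
\item For two modes, the quadratic stability margin can exceed the non-quadratic one by an arbitrarily large factor (Theorem \ref{T4}).
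\end{enumerate}

Several ideas come from elsewhere. Theorem \ref{T1} is the argument of \cite{PUJ} with a symmetrization added. Theorem \ref{T2} uses the cancellation between oscillators of opposite frequency that is familiar from quantum noise cancellation \cite{TC}. Theorem \ref{T3} is related to the classical stability theory of planar flows with negative divergence \cite{OLE}. Its proof uses a Lyapunov operator of Lur'e--Postnikov type, as in \cite{JPU,PKERR}. The main difficulty is that the generator then involves a mixed second derivative of $f$, on which \cite{PUJ} imposes no bound. Theorem \ref{T4} uses a sector bounded version of the resonance in Cherry's example \cite{CHE}.

Section \ref{sec:systems} describes the systems, and Section \ref{sec:quad} derives a necessary condition from quadratic perturbations. Section \ref{sec:sbr} treats the two bounded real conditions. Section \ref{sec:nonquad} compares quadratic and non-quadratic perturbations. Examples and conclusions follow in Sections \ref{sec:example} and \ref{sec:conclusions}.

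\section{Quantum Systems}\label{sec:systems}
We use the framework of \cite{JG,PUJ}. An open quantum system $(S,L,H)$, with $S=I$ and vacuum input fields, has the generator
\begin{align*}
\mathcal G(Y)&=-i[Y,H]+\mathcal L(Y),\\
\mathcal L(Y)&=\tfrac12L^\dagger[Y,L]+\tfrac12[L^\dagger,Y]L.
\end{align*}
Here $^*$ denotes the adjoint of an operator or the conjugate of a number, $^\#$ applies this entrywise, and $^\dagger$ is $^\#$ followed by transposition. As in those papers, the Heisenberg evolution is assumed to be well posed, and stability is deduced from the following result.

\begin{lemma}[Lemma 3.4 of \cite{JG}]\label{L0}
Let $V$ be a non-negative self-adjoint operator with $\mathcal G(V)+cV\le\lambda$, where $c>0$ and $\lambda\ge0$. Then $\langle V(t)\rangle\le e^{-ct}\langle V\rangle+\lambda/c$ for all $t\ge0$ and every initial state.
\end{lemma}

Let $a$ be a vector of $n$ annihilation operators, and write
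\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
The Hamiltonian is $H=H_1+H_2$. The nominal system is given by $H_1=\frac12x^\dagger Mx$ and $L=N_1a+N_2a^\#$, with
\[
M=\begin{bmatrix}M_1&M_2\\M_2^\#&M_1^\#\end{bmatrix}=M^\dagger,\quad
N=\begin{bmatrix}N_1&N_2\\N_2^\#&N_1^\#\end{bmatrix}.
\]
Its drift matrix is $F=-iJM-\frac12JN^\dagger JN$. The letter $C$ denotes finite constants which may change from line to line.

\subsection{Perturbation Hamiltonians}
Fix a scalar operator $\zeta=\tilde Ex$, where $\tilde E\in\mathbb C^{1\times2n}$. The perturbations have the form
\begin{equation}\label{series}
H_2=f(\zeta,\zeta^*)=\sum_{k,\ell\ge0}S_{k\ell}\zeta^k(\zeta^*)^\ell,\quad S_{k\ell}=S_{\ell k}^*.
\end{equation}
Let $f'$ and $f''$ be the first and second termwise derivatives with respect to $\zeta$. The set $\mathcal W(\gamma)$ consists of those $H_2$ for which
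\begin{equation}\label{sector}
f'^*f'\le\gamma^{-2}\zeta\zeta^*+\delta_1,\qquad f''^*f''\le\delta_2
\end{equation}
for some $\delta_1,\delta_2\ge0$. This is the set $\mathcal W_4$ of \cite{PUJ}, with the two constants that do not enter its stability test left free.

Since $\zeta$ is unbounded, the norm convergence mentioned in \cite{PUJ} needs an interpretation. We ask that the series for $f,f',f''$ converge in their matrix elements between number states, and that the sums and their adjoints preserve the Schwartz space. Operator identities and inequalities are understood on that space. The counterexamples in Theorem \ref{T2} are finite sums and do not depend on this convention.

Termwise commutation gives
\begin{equation}\label{deriv}
[H_2,\zeta^*]=[\zeta,\zeta^*]f',\qquad [f',\zeta^*]=[\zeta,\zeta^*]f''.
\end{equation}
If $V$ is self-adjoint and quadratic in $x$, then $\mu=[\zeta,[V,\zeta]]$ is a constant and $[V,\zeta^k]=k[V,\zeta]\zeta^{k-1}+\binom k2\mu\zeta^{k-2}$. Hence, as in Lemma 3 of \cite{PUJ},
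\begin{equation}\label{decomp}
[V,H_2]=[V,\zeta]f'-f'^*[\zeta^*,V]+\tfrac12(\mu f''-\mu^*f''^*).
\end{equation}

\begin{definition}
The system is {\em mean square stable} if there are constants $c_1,c_2>0$ and $c_3\ge0$ such that
\begin{equation}\label{ms}
\langle x(t)^\dagger x(t)\rangle\le c_1e^{-c_2t}\langle x^\dagger x\rangle+c_3
\end{equation}
for all $t\ge0$ and all initial states. It is {\em robustly mean square stable} if this holds for each $H_2\in\mathcal W(\gamma)$, with constants that may depend on $H_2$.
\end{definition}

\subsection{Transfer Functions}
Define
\[
E=\begin{bmatrix}\tilde E\\ \tilde E^\#\Sigma\end{bmatrix},\qquad G(s)=E(sI-F)^{-1}JE^\dagger,
\]
so that $Ex=(\zeta,\zeta^*)^T$. The map $Z\mapsto\Sigma Z^\#\Sigma$ fixes $E$ and $F$ and changes the sign of $J$. Therefore
\begin{equation}\label{Gform}
G(s)=\begin{bmatrix}-g(s^*)^*&-h(s^*)^*\\h(s)&g(s)\end{bmatrix},
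\end{equation}
where
\begin{align*}
g(s)&=\tilde E^\#\Sigma(sI-F)^{-1}J\Sigma\tilde E^T,\\
h(s)&=\tilde E^\#\Sigma(sI-F)^{-1}J\tilde E^\dagger.
\end{align*}
Theorem 4 of \cite{PUJ} asserts that robust mean square stability follows from the {\em scalar condition}
\begin{equation}\label{scalar}
F\text{ is Hurwitz}\quad\text{and}\quad\|g\|_\infty<\gamma/2.
\end{equation}

\section{Quadratic Perturbations of the Hamiltonian}\label{sec:quad}
For $\Delta_1\in\mathbb R$ and $\Delta_2\in\mathbb C$, consider
\begin{equation}\label{quad}
H_2=\Delta_1\zeta\zeta^*+\tfrac12\Delta_2(\zeta^*)^2+\tfrac12\Delta_2^*\zeta^2.
\end{equation}
Up to a constant, this equals $\frac12x^\dagger E^\dagger\Delta Ex$, where
\[
\Delta=\begin{bmatrix}\Delta_1&\Delta_2\\\Delta_2^*&\Delta_1\end{bmatrix},\qquad\|\Delta\|=|\Delta_1|+|\Delta_2|.
\]
The perturbed drift matrix $F_\Delta=F-iJE^\dagger\Delta E$ satisfies
\begin{equation}\label{det}
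\det(sI-F_\Delta)=\det(sI-F)\det(I+i\Delta G(s)).
\end{equation}

\begin{lemma}\label{Lquad}
The perturbation (\ref{quad}) belongs to $\mathcal W(\gamma)$ if $\|\Delta\|\le1/\gamma$. It gives a mean square stable system if and only if $F_\Delta$ is Hurwitz.
\end{lemma}

\noindent{\em Proof:}
Here $f''=\Delta_2^*$ and $f'=\Delta_1\zeta^*+\Delta_2^*\zeta$. By the Cauchy--Schwarz inequality,
\[
f'^*f'\le\|\Delta\|\big(|\Delta_1|\zeta\zeta^*+|\Delta_2|\zeta^*\zeta\big)\le\|\Delta\|^2\zeta\zeta^*+C.
\]
This proves the first claim.

The second moments obey a Lyapunov differential equation with matrix $F_\Delta$ and constant forcing, so (\ref{ms}) holds when $F_\Delta$ is Hurwitz. Conversely, $\langle x(t)\rangle=e^{F_\Delta t}\langle x\rangle$. Apply (\ref{ms}) to a coherent state with $\langle x\rangle=R\xi$ and let $R\to\infty$. This gives $|e^{F_\Delta t}\xi|^2\le c_1e^{-c_2t}|\xi|^2$. The possible vectors $\xi$ span $\mathbb C^{2n}$, so $F_\Delta$ is Hurwitz. \hfill$\Box$

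\begin{lemma}\label{Ldc}
If the system is robustly mean square stable, then $F$ is Hurwitz and $|g(0)|+|h(0)|<\gamma$.
\end{lemma}

\noindent{\em Proof:}
The choice $\Delta=0$ shows that $F$ is Hurwitz. For $\Delta_1=0$ and $\Delta_2=d$, equation (\ref{Gform}) gives
\[
\det(I+i\Delta G(0))=|1+idh(0)|^2-|dg(0)|^2.
\]
Suppose that $|g(0)|+|h(0)|\ge\gamma$. Choose $|d|=(|g(0)|+|h(0)|)^{-1}$, with a phase such that $idh(0)\le0$. The determinant then vanishes, so $F_\Delta$ is singular. This contradicts Lemma \ref{Lquad}. \hfill$\Box$

\section{Strict Bounded Real Conditions}\label{sec:sbr}
\subsection{A Matrix Condition}
We first replace (\ref{scalar}) by a condition on the whole matrix $G$.

\begin{theorem}\label{T1}
If $F$ is Hurwitz and $\|G\|_\infty<\gamma$, then the system is robustly mean square stable.
\end{theorem}

\noindent{\em Proof:}
By the strict bounded real lemma \cite{ZDG}, there is a matrix $P>0$ such that
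\begin{equation}\label{QMI}
F^\dagger P+PF+2PJE^\dagger EJP+\frac{E^\dagger E}{2\gamma^2}<0.
\end{equation}
The set of such matrices is convex and invariant under $P\mapsto\Sigma P^\#\Sigma$. After averaging, we may therefore assume that
\begin{equation}\label{Pform}
P=\Sigma P^\#\Sigma.
\end{equation}
Let $V=x^\dagger Px$. Under (\ref{Pform}), the commutation relations give $[x,V]=2JPx$ and
\[
-i[V,H_1]+\mathcal L(V)=x^\dagger(F^\dagger P+PF)x+C;
\]
see Lemma 4 of \cite{PUJ}. Put $w=[\zeta^*,V]$. By (\ref{sector}) and (\ref{decomp}),
\[
-i[V,H_2]\le w^*w+\gamma^{-2}\zeta\zeta^*+C.
\]
The commutators $[w,w^*]$ and $[\zeta,\zeta^*]$ are constants, and
\begin{align*}
w^*w+ww^*&=4x^\dagger PJE^\dagger EJPx,\\
\zeta\zeta^*+\zeta^*\zeta&=x^\dagger E^\dagger Ex.
\end{align*}
Thus $\mathcal G(V)\le x^\dagger Zx+C$, where $Z$ is the left side of (\ref{QMI}). Since $Z\le-cP$ for some $c>0$, Lemma \ref{L0} gives (\ref{ms}). \hfill$\Box$

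The proof in \cite{PUJ} applies the bounded real lemma to $g$, and obtains a solution of
\begin{multline*}
F^\dagger P+PF+4PJ\Sigma\tilde E^T\tilde E^\#\Sigma JP\\
+\gamma^{-2}\Sigma\tilde E^T\tilde E^\#\Sigma<0.
\end{multline*}
It then takes this solution to satisfy (\ref{Pform}). This is the step that fails, because the inequality is not invariant under $P\mapsto\Sigma P^\#\Sigma$. When a solution satisfying (\ref{Pform}) does exist, averaging the inequality with its image under $Z\mapsto\Sigma Z^\#\Sigma$ yields (\ref{QMI}). So Theorem \ref{T1} covers every case in which the original argument works.

\subsection{Failure of the Scalar Condition}
Consider two cavities with opposite detunings:
\begin{equation}\label{pair}
\begin{gathered}
H_1=\Omega(a_1^*a_1-a_2^*a_2),\qquad L=\sqrt\kappa\,a,\\
\zeta=\tfrac12(a_1+a_1^*)+\tfrac i2(a_2+a_2^*),
\end{gathered}
\end{equation}
where $\Omega\ge\kappa/2>0$. Additive constants in Hamiltonians are ignored from now on.

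\begin{theorem}\label{T2}
\begin{enumerate}
\item If $F$ is Hurwitz and $g\equiv0$, then robust mean square stability is equivalent to $\|h\|_\infty<\gamma$.
\item The system (\ref{pair}) has $F$ Hurwitz and $g\equiv0$, so it satisfies (\ref{scalar}) for every $\gamma>0$. It is robustly mean square stable if and only if $\gamma>1/\kappa$.
\item Given any nominal system with $F$ Hurwitz, any $\zeta$ and any $\gamma>0$, there is a system with two more modes, a Hurwitz drift matrix and the same function $g$ which is not robustly mean square stable.
\end{enumerate}
\end{theorem}

\noindent{\em Proof:}
1) Here $\|G\|_\infty=\|h\|_\infty$, so sufficiency follows from Theorem \ref{T1}. If $\|h\|_\infty\ge\gamma$, there is a real $\nu$ with $|h(i\nu)|\ge\gamma$, since $h$ is strictly proper. Take $\Delta_1=0$ and $\Delta_2=i/h(i\nu)$. The matrix $I+i\Delta G(i\nu)$ is diagonal, and its first entry is $1+i\Delta_2h(i\nu)=0$. By (\ref{det}) and Lemma \ref{Lquad}, this member of $\mathcal W(\gamma)$ destroys mean square stability.

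2) For (\ref{pair}), we have $\tilde E=\frac12(1,i,1,i)$ and
\[
(sI-F)^{-1}=\mathrm{diag}(\phi_+,\phi_-,\phi_-,\phi_+),
\]
where $\phi_\pm=(s+\kappa/2\pm i\Omega)^{-1}$. Hence
\begin{align*}
g(s)&=\tfrac14(\phi_++\phi_--\phi_--\phi_+)=0,\\
h(s)&=\tfrac14(\phi_+-\phi_--\phi_-+\phi_+)=\frac{-i\Omega}{(s+\kappa/2)^2+\Omega^2}.
\end{align*}
At $s=i\nu$, the denominator has squared modulus $(\nu^2-\Omega^2+\kappa^2/4)^2+\kappa^2\Omega^2$. Thus $\|h\|_\infty=1/\kappa$, and part 1 applies.

3) Adjoin an uncoupled copy of (\ref{pair}), whose data we denote by $\zeta_0$ and $h_0$. Replace $\zeta$ by $\zeta+R\zeta_0$ with $R>0$. Then $g$ is unchanged and $h$ becomes $h+R^2h_0$. Since $h_0(0)\ne0$, the condition of Lemma \ref{Ldc} fails for large $R$. \hfill$\Box$

\section{Non-quadratic Perturbation Hamiltonians}\label{sec:nonquad}
\subsection{The Single Mode Case}
For one mode, the necessary condition of Lemma \ref{Ldc} is also sufficient, provided that $\zeta$ does not commute with its adjoint.

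\begin{theorem}\label{T3}
Let $n=1$ and $[\zeta,\zeta^*]\ne0$. Then the system is robustly mean square stable if and only if $F$ is Hurwitz and
\begin{equation}\label{dc}
|g(0)|+|h(0)|<\gamma.
\end{equation}
\end{theorem}

The proof uses a normalization and two lemmas. Replacing $\zeta$ by $\tau\zeta$ and $\gamma$ by $\tau^2\gamma$, with $\tau>0$, preserves $\mathcal W(\gamma)$ and multiplies $G$ by $\tau^2$. So we may assume that $[\zeta,\zeta^*]=\pm1$. A linear canonical change of variables preserves $G$, the Schwartz space and mean square stability. We may therefore assume that
\[
\zeta=a\quad\text{or}\quad\zeta=a^*.
\]

Write $M_1=\omega$, $M_2=\epsilon$, $2\sigma=\|N_1\|^2-\|N_2\|^2$ and $\rho=\sqrt{\sigma^2+\omega^2}$. Then
\[
F=\begin{bmatrix}-\sigma-i\omega&-i\epsilon\\i\epsilon^*&-\sigma+i\omega\end{bmatrix}.
\]
This matrix is Hurwitz exactly when $\sigma>0$ and $|\epsilon|<\rho$. In that case its smallest singular value is $\rho-|\epsilon|$, and
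\begin{equation}\label{gh0}
|g(0)|=\frac{\rho}{\rho^2-|\epsilon|^2},\qquad|h(0)|=\frac{|\epsilon|}{\rho^2-|\epsilon|^2}.
\end{equation}
With $r=1/\gamma$, condition (\ref{dc}) becomes
\begin{equation}\label{margin}
r<\rho-|\epsilon|.
\end{equation}

Let $\hat n=a^*a$, and let $\Pi_K$ be the projection onto the number states $0,\dots,K$. For $H_2\in\mathcal W(\gamma)$, define
\[
u=[a,H_2],\qquad X=[u,a^*].
\]
The operator $X$ is the mixed second derivative of $f$, and it is symmetric by the Jacobi identity. By (\ref{deriv}), $f'=u^*$ and $f''=[a,u]^*$ when $\zeta=a$, while $f'=u$ and $f''=[a,u]$ when $\zeta=a^*$. In both cases,
\begin{equation}\label{twocomm}
[\zeta,f']=\pm X,\qquad[\zeta^*,f']=\mp f''.
\end{equation}
We write $Y\approx Z$ if $Y-Z$ is a linear combination of $I$, $f''$, $f''^*$ and $X$. Up to this relation, $a$ and $a^*$ commute with $u$ and $u^*$. The first lemma shows that the resulting errors are small compared with $\hat n$.

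\begin{lemma}\label{Lmixed}
For each $H_2\in\mathcal W(\gamma)$, there is a constant $C$ such that $\pm X\le C(\hat n+1)^{3/4}$.
\end{lemma}

\noindent{\em Proof:}
Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. The maps $[a,\cdot]$ and $[a^*,\cdot]$ commute. So if $Y$ has finitely many non-zero matrix elements, then
\begin{align}
\|[a,Y]\|_2^2&=\tr\big(Y^*[a^*,[a,Y]]\big)\nonumber\\
&=\tr\big(Y^*[a,[a^*,Y]]\big)=\|[a^*,Y]\|_2^2.\label{HS}
\end{align}
This is the operator form of the classical identity $\|\partial Y\|_{L^2}=\|\bar\partial Y\|_{L^2}$.

Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be linear in between. For an integer $K\ge1$, put $\chi_K=\chi(\hat n/K)$. If $b$ is $a$ or $a^*$, then $[b,\chi_K]$ has norm at most $\sqrt{2/K}$, and its range lies in that of $\Pi_{2K}$. Also, (\ref{sector}) gives $\|f'\Pi_{2K}\|\le C\sqrt K$.

For an integer $R\ge K$, let $Y=\chi_Rf'\chi_K$. Then
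\[
[b,Y]=\chi_R[b,f']\chi_K+[b,\chi_R]f'\chi_K+\chi_Rf'[b,\chi_K].
\]
The last two terms have rank at most $2K+1$, and their norms are bounded independently of $K$ and $R$. The same is true of $\chi_Rf''\chi_K$. All three therefore have Hilbert--Schmidt norm at most $C\sqrt K$. It follows from (\ref{twocomm}) and (\ref{HS}) that $\|\chi_RX\chi_K\|_2\le C\sqrt K$. Letting $R\to\infty$, we obtain
\[
\|X\Pi_K\|\le C\sqrt K.
\]

Now let $\psi_j$ be the component of a vector $\psi$ on which $2^j\le\hat n+1<2^{j+1}$. Since $X$ is symmetric,
\[
|\langle\psi_j,X\psi_k\rangle|\le C2^{\min(j,k)/2}\|\psi_j\|\|\psi_k\|.
\]
Summing and applying the Cauchy--Schwarz inequality gives
\[
|\langle\psi,X\psi\rangle|\le C\Big(\sum_j2^{j/4}\|\psi_j\|\Big)^2\le C\sum_j2^{3j/4}\|\psi_j\|^2,
\]
which proves the lemma. \hfill$\Box$

The second lemma integrates the sector bound with an arbitrarily small loss in its slope.

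\begin{lemma}\label{Lgrowth}
For each $H_2\in\mathcal W(\gamma)$ and $r'>r$, there is a $\beta>0$ such that $\pm H_2\le r'(\hat n+\beta)$.
\end{lemma}

\noindent{\em Proof:}
Since $-H_2\in\mathcal W(\gamma)$, it is enough to treat the upper sign. Let $\mathcal L_0(Y)=a^*Ya-\frac12(\hat nY+Y\hat n)$. Then $\mathcal L_0(\hat n)=-\hat n$ and
\[
-\mathcal L_0(H_2)=\tfrac12(a^*u+u^*a)\approx\tfrac12(\zeta f'+f'^*\zeta^*).
\]
The last expression is at most $\frac12(r\zeta\zeta^*+r^{-1}f'^*f')\le r\hat n+C$. Fix $r_1\in(r,r')$. By Lemma \ref{Lmixed}, there is a $C_1>0$ such that
\begin{equation}\label{L0H}
-\mathcal L_0(H_2)\le r_1\hat n+C_1.
\end{equation}
Choose an integer $K_0\ge2C_1/(r'-r_1)$, and then choose $\beta>4\|H_2\Pi_{K_0}\|/r'$.

Given $K$, let $\lambda$ be the maximum of $\langle\psi,H_2\psi\rangle/\langle\psi,(\hat n+\beta)\psi\rangle$ on the range of $\Pi_K$. Let $\psi$ be a unit maximizer, and take expectations in this state. Suppose that $\lambda>r'$.

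The operator $Y=\lambda(\hat n+\beta)-H_2$ satisfies $\Pi_KY\Pi_K\ge0$ and $\Pi_KY\psi=0$. Both $a$ and $\hat n$ preserve the range of $\Pi_K$, so
\[
\langle\mathcal L_0(Y)\rangle=\langle a\psi,Ya\psi\rangle\ge0.
\]
With (\ref{L0H}), this gives $\lambda\langle\hat n\rangle\le r_1\langle\hat n\rangle+C_1$, and hence $\langle\hat n\rangle\le K_0/2$. The vector $\psi'=(I-\Pi_{K_0})\psi$ therefore has $\|\psi'\|^2\le1/2$. Consequently,
\begin{align*}
\lambda(\langle\hat n\rangle+\beta)=\langle H_2\rangle
&\le\langle\psi',H_2\psi'\rangle+2\|H_2\Pi_{K_0}\|\\
&\le\lambda(\langle\hat n\rangle+\beta/2)+2\|H_2\Pi_{K_0}\|.
\end{align*}
This contradicts the choice of $\beta$. Thus $\lambda\le r'$ for every $K$. \hfill$\Box$

\noindent{\em Proof of Theorem \ref{T3}.}
Necessity is Lemma \ref{Ldc}. For sufficiency, assume $\sigma>0$ and (\ref{margin}), and let $H_2\in\mathcal W(\gamma)$. Define
\[
Q=\sigma a^*a+\tfrac i2\big(\epsilon(a^*)^2-\epsilon^*a^2\big),\qquad V=Q+\frac\omega\sigma H.
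\]

We first compare $V$ with $\hat n$. Up to a constant,
\begin{multline*}
\sigma Q+\omega H_1=\rho^2\hat n+\tfrac12(\omega+i\sigma)\epsilon(a^*)^2\\
+\tfrac12(\omega-i\sigma)\epsilon^*a^2,
\end{multline*}
which is at least $\rho(\rho-|\epsilon|)\hat n-C$. Apply Lemma \ref{Lgrowth} with $r<r'<\rho-|\epsilon|$. Since $|\omega|\le\rho$, there is an $\eta>0$ such that
\begin{equation}\label{Vbounds}
\eta\hat n-C\le V\le C(\hat n+1).
\end{equation}

Next we compute $\mathcal G(V)$. Put $y=-(\sigma+i\omega)a-i\epsilon a^*$ and
\[
v=\mathcal G(a)=-\sigma a-i[a,H]=y-iu.
\]
The generator obeys the product rule $\mathcal G(YZ)=\mathcal G(Y)Z+Y\mathcal G(Z)+[L^\dagger,Y][Z,L]$. Applying it to $a^*a$, $a^2$ and $(a^*)^2$ gives
\begin{equation}\label{GQ}
\mathcal G(Q)\approx(\sigma a^*-i\epsilon^*a)v+v^*(\sigma a+i\epsilon a^*).
\end{equation}
Let $p=[a,H]=i(v+\sigma a)$. Then $[H,L]=-N_1p+N_2p^*$, so
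\begin{multline*}
L^\dagger[H,L]=-\|N_1\|^2a^*p+\|N_2\|^2ap^*\\
+N_1^\dagger N_2\,a^*p^*-N_2^\dagger N_1\,ap.
\end{multline*}
The operator $\mathcal G(H)=\mathcal L(H)$ is the symmetric part of this expression. The contributions of the last two terms cancel up to $\approx$, and hence
\begin{equation}\label{GH}
\mathcal G(H)\approx-\sigma(a^*p+p^*a)=-i\sigma(a^*v-v^*a).
\end{equation}
Combining (\ref{GQ}) and (\ref{GH}), we find
\[
\mathcal G(V)\approx-y^*v-v^*y=-2y^*y+iy^*u-iu^*y.
\]

If $\zeta=a^*$, the last two terms together are at most $y^*y+u^*u=y^*y+f'^*f'$. If $\zeta=a$, we first reorder them as $iuy^*-iyu^*$, which is at most $yy^*+f'^*f'$. The commutator $[y,y^*]$ is a constant. So in either case, (\ref{sector}) and Lemma \ref{Lmixed} give
\[
\mathcal G(V)\le-y^*y+r^2\hat n+C(\hat n+1)^{3/4}.
\]
Finally, $y^*y+yy^*=x^\dagger F^\dagger Fx$ and $x^\dagger x=2\hat n+1$, so that
\[
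y^*y\ge(\rho-|\epsilon|)^2\hat n-C.
\]
By (\ref{margin}), $\mathcal G(V)\le-\eta'\hat n+C$ for some $\eta'>0$. In view of (\ref{Vbounds}), Lemma \ref{L0} applies to $V$ plus a constant, and (\ref{ms}) follows. \hfill$\Box$

\begin{corollary}\label{C1}
For $n=1$ and any $\zeta$, the scalar condition (\ref{scalar}) implies robust mean square stability. This becomes false if $\gamma/2$ is replaced by $c\gamma$ with any $c>1/2$.
\end{corollary}

\noindent{\em Proof:}
If $[\zeta,\zeta^*]\ne0$, then $|h(0)|<|g(0)|$ by (\ref{gh0}), so (\ref{scalar}) implies (\ref{dc}). If $[\zeta,\zeta^*]=0$, the two rows of $E$ differ by a factor of modulus one. Then $\|G\|_\infty=2\|g\|_\infty$, and Theorem \ref{T1} applies.

For sharpness, take $\zeta=a$, $\omega=0$, $0<\epsilon<\sigma$ and $\gamma=1/(\sigma-\epsilon)$. Then (\ref{margin}) fails, while
\[
g(s)=-\frac12\Big(\frac1{s+\sigma-\epsilon}+\frac1{s+\sigma+\epsilon}\Big).
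\]
Thus $\|g\|_\infty/\gamma=\sigma/(\sigma+\epsilon)$, which tends to $1/2$ as $\epsilon\to\sigma$. \hfill$\Box$

\subsection{The Two Mode Case}
Under the hypotheses of Theorem \ref{T3}, stability under all perturbations (\ref{quad}) with $\|\Delta\|\le1/\gamma$ implies stability under all of $\mathcal W(\gamma)$. For two modes, this fails by an unbounded factor. Consider
\begin{equation}\label{res}
H_1=2a_1^*a_1-a_2^*a_2,\quad L=\sqrt\kappa\,a,\quad\zeta=a_1+a_2.
\end{equation}

\begin{theorem}\label{T4}
For every $\kappa>0$, the system (\ref{res}) is mean square stable under each perturbation (\ref{quad}) with $\|\Delta\|<1/4$, and $\|G\|_\infty\le2/\kappa+2/3$. For all sufficiently small $\kappa>0$, it is not robustly mean square stable when $1/\gamma=2\kappa$.
\end{theorem}

As $\kappa\to0$, Theorem \ref{T1} is therefore within a factor $4+o(1)$ of the true margin for this system, while the quadratic margin is too large by a factor of at least $1/(8\kappa)$. The proof relies on a classical instability.

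\begin{lemma}\label{Lres}
For all sufficiently small $\kappa>0$, the equations
\begin{equation}\label{ode}
\dot\alpha_1=-2i\alpha_1-i\kappa|q|,\qquad\dot\alpha_2=i\alpha_2-i\kappa|q|,
\end{equation}
with $q=2\,\mathrm{Re}(\alpha_1+\alpha_2)$, have a solution for which $e^{-\kappa t/2}\alpha(t)$ is unbounded on $t\ge0$.
\end{lemma}

\noindent{\em Proof:}
The equations conserve the energy $2|\alpha_1|^2-|\alpha_2|^2+\frac\kappa2q|q|$. Take $\alpha(0)=(i,\sqrt2i)$. The energy is then zero, so $|\alpha_2|/|\alpha_1|=\sqrt2+O(\kappa)$ uniformly in time. The angle $\theta=\arg(\alpha_1\alpha_2^2)$ starts at $-\pi/2$.

The vector field is Lipschitz and positively homogeneous. By variation of constants, its time $2\pi$ map is $\alpha\mapsto\alpha+\kappa b(\alpha)+O(\kappa^2|\alpha|)$, where
\[
b_1=-i\int_0^{2\pi}e^{2it}|q_0|\,dt,\qquad b_2=-i\int_0^{2\pi}e^{-it}|q_0|\,dt
\]
and $q_0(t)=2\,\mathrm{Re}(\alpha_1e^{-2it}+\alpha_2e^{it})$. The ratios $b_j/\alpha_j$ are locally Lipschitz where $\alpha_1\alpha_2\ne0$. They are invariant under positive scaling and under the flow with $\kappa=0$. With an error $O(\kappa)$, we may therefore evaluate them at $(e^{i\theta},\sqrt2)$, where
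\[
q_0(t)=2\cos(2t-\theta)+2\sqrt2\cos t.
\]
Over each interval of length $2\pi$, the angle $\theta$ thus increases by $\kappa A(\theta)+O(\kappa^2)$, and $\log|\alpha_1|$ increases by $\kappa B(\theta)+O(\kappa^2)$. Here
\begin{align*}
A(\theta)&=\mathrm{Im}\Big(\frac{b_1}{\alpha_1}+\frac{2b_2}{\alpha_2}\Big)=-\frac12\int_0^{2\pi}q_0|q_0|\,dt,\\
B(\theta)&=\mathrm{Re}\,\frac{b_1}{\alpha_1}=\int_0^{2\pi}\sin(2t-\theta)|q_0|\,dt.
\end{align*}
Differentiation gives $A'=-2B$.

At $\theta=-\pi/2$, we have $q_0=2\cos t\,(\sqrt2-2\sin t)$. This is odd under $t\mapsto\pi-t$, so $A(-\pi/2)=0$. The substitution $s=\sin t$ gives
\[
B(-\pi/2)=4\int_{-1}^1(1-2s^2)|\sqrt2-2s|\,ds=\frac{10}3.
\]
Choose a closed interval centred at $-\pi/2$ on which $B\ge3.2$. Then $A$ is positive at its left end and negative at its right end. For small $\kappa$, the increasing map $\theta\mapsto\theta+\kappa A(\theta)$ sends the interval into itself with a margin proportional to $\kappa$. This margin absorbs the $O(\kappa^2)$ error.

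Hence $\theta(2\pi k)$ stays in the interval for all integers $k\ge0$. In each period, $\log|e^{-\kappa t/2}\alpha_1|$ increases by at least $(3.2-\pi)\kappa-O(\kappa^2)$, which is positive for small $\kappa$. \hfill$\Box$

\noindent{\em Proof of Theorem \ref{T4}.}
We have $F_\Delta=-\frac\kappa2I-iZ$, where
\[
Z=\mathrm{diag}(2,-1,-2,1)+JE^\dagger\Delta E.
\]
If $\|\Delta\|<1/4$, the second term has norm less than $1/2$. By the Bauer--Fike theorem and continuity, $Z$ has exactly one eigenvalue in each open disc of radius $1/2$ about $\pm1,\pm2$. Since $Z^\dagger=JZJ$, its spectrum is closed under conjugation and is therefore real. So $F_\Delta$ is Hurwitz, and Lemma \ref{Lquad} applies. Also, $h\equiv0$ and
\[
g(s)=-\frac1{s+\kappa/2-2i}-\frac1{s+\kappa/2+i}.
\]
On the imaginary axis, both terms have modulus at most $2/\kappa$, and one has modulus at most $2/3$. This gives the bound on $\|G\|_\infty$.

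For the last claim, let $\hat q=\zeta+\zeta^*$ and $H_2=\varphi(\hat q)$, where $\varphi(0)=0$ and
\[
\varphi'(q)=\frac{2\kappa}\pi\int_0^1\frac{1-\cos sq}{s^2}\,ds.
\]
Extending the integral to $(0,\infty)$ would give $\kappa|q|$. Therefore
\begin{equation}\label{phi}
0\le\varphi'(q)\le\kappa|q|\le\varphi'(q)+4\kappa/\pi.
\end{equation}
The function $\varphi''$ is a multiple of the sine integral, and it is bounded together with all its derivatives. Thus $H_2$ preserves the Schwartz space. The $m$th Taylor coefficient of $\varphi$ has modulus at most $C/m!$. Reordering then gives a series (\ref{series}) with $|S_{k\ell}|\le C/(k!\,\ell!)$, which converges on number states, as do its derivatives. By (\ref{deriv}), $f'=\varphi'(\hat q)$ and $f''=\varphi''(\hat q)$. Since $\hat q^2\le4\zeta\zeta^*$, it follows that $H_2\in\mathcal W(\gamma)$ with $1/\gamma=2\kappa$.

Let $\mathbf 1=(1,1,1,1)^T$, so that $\hat q=\mathbf 1^Tx$. The Heisenberg equation is
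\[
dx=\big(Fx-iJ\mathbf 1\,\varphi'(\mathbf 1^Tx)\big)dt-\sqrt\kappa\,d\mathcal B,
\]
where $\mathcal B$ collects the annihilation and creation processes of the fields. Take $\alpha$ from Lemma \ref{Lres}, and set $\xi=e^{-\kappa t/2}(\alpha_1,\alpha_2,\alpha_1^*,\alpha_2^*)^T$. Then $\xi$ is unbounded and
\[
\dot\xi=F\xi-i\kappa J\mathbf 1\,|\mathbf 1^T\xi|.
\]
Let $\Psi$ be the product of the field vacuum and the coherent state with $\langle x\rangle=R\xi(0)$, where $R>0$. Define $e(t)\ge0$ by
\[
e(t)^2=\sum_j\|(x_j(t)-R\xi_j(t))\Psi\|^2.
\]
By (\ref{phi}) and the spectral theorem for $\hat q(t)$,
\[
\big\|\big(\varphi'(\hat q(t))-\kappa R|\mathbf 1^T\xi(t)|\big)\Psi\big\|\le2\kappa e(t)+4\kappa/\pi.
\]
Subtracting the integral equations for $x$ and $R\xi$ now gives $e(t)\le C(1+t)+C\int_0^te(s)\,ds$, with $C$ independent of $R$. By Gronwall's inequality, $e(t)$ is bounded in $R$ for each fixed $t$.

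If (\ref{ms}) held, dividing it by $R^2$ and letting $R\to\infty$ would give $|\xi(t)|^2\le c_1e^{-c_2t}|\xi(0)|^2$. This contradicts the unboundedness of $\xi$. \hfill$\Box$

\section{Illustrative Examples}\label{sec:example}
The failure of (\ref{scalar}) can be checked directly. In (\ref{pair}), take $\Omega=\kappa=2$ and
\[
H_2=-\zeta^2-2\zeta\zeta^*-(\zeta^*)^2=-(a_1+a_1^*)^2.
\]
Then (\ref{sector}) holds with $\gamma=1/4$, $\delta_1=0$ and $\delta_2=4$. Condition (\ref{scalar}) holds because $F$ is Hurwitz and $g\equiv0$. The total Hamiltonian is $-a_1^2-(a_1^*)^2-2a_2^*a_2$, so the first cavity is a parametric amplifier above threshold. Indeed, $Y=(1-i)a_1+(1+i)a_1^*$ satisfies $\mathcal G(Y)=Y$ and $\mathcal G(Y^2)=2Y^2+4$. Starting from the vacuum,
\[
\langle Y(t)^2\rangle=4e^{2t}-2.
\]
Both (\ref{scalar}) and the unstable eigenvalue persist under small changes of $M$, $N$ and $\tilde E$. The scalar condition thus fails on an open set of systems, including some with $[\zeta,\zeta^*]\ne0$.

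For a single cavity, take $H_1=\omega a^*a$, $L=\sqrt\kappa\,a$ and $\zeta=a$. The three tests allow the following gains:
\[
\begin{array}{ll}
\text{scalar condition (\ref{scalar}):}&1/\gamma<\kappa/4,\\
\text{Theorem \ref{T1}:}&1/\gamma<\kappa/2,\\
\text{Theorem \ref{T3} (exact):}&1/\gamma<\sqrt{\omega^2+\kappa^2/4}.
\end{array}
\]
The improvement is unbounded as $|\omega|/\kappa\to\infty$. The amplifier example of \cite{PUJ} has $\omega=0$ and a quadratic perturbation in $\mathcal W(1)$, and is certified there for $\kappa>4$. It is certified at $\kappa=2.1$ in \cite{JPU}. Theorem \ref{T3} shows that $\kappa>2$ is necessary and sufficient for the whole class $\mathcal W(1)$.

\section{Conclusions}\label{sec:conclusions}
The scalar condition of \cite{PUJ} omits the phase conjugating response of the nominal system. For one mode, the factor $1/2$ compensates for this omission and cannot be increased. For two modes no factor does, and the matrix condition $\|G\|_\infty<\gamma$ can be necessary as well as sufficient. For one mode with $[\zeta,\zeta^*]\ne0$, the exact margin is attained by a quadratic perturbation at zero frequency. Theorem \ref{T4} shows that an exact test for two or more modes must also account for nonlinear resonances. We have not obtained such a test for general multimode systems.

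\end{document}
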